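# Sharp efficiency bounds for kernel-based tests of conditional mean independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations suggest that tests based on the kernel-based conditional mean dependence (KCMD) match the martingale difference divergence (MDD) test under monotone dependence and outperform it under nonlinear dependence. The largest possible gain and loss are determined here for predictors of growing effective dimension, with the median bandwidth and the wild bootstrap. For every regression function and every growth rate of $n$, the MDD test with $e\cdot n$ observations is asymptotically at least as powerful as the Laplace kernel test with $n$ observations, and $e$ cannot be lowered. When the centered predictor has constant norm, the Laplace test rejects whenever the MDD test or the Gaussian kernel test does, with probability tending to one. For normal predictors of dimension $p$, the exact range of efficiencies is found at each polynomial scale of $n$. The Laplace test can first lose at $n\asymp p^{3/2}$, where its worst efficiency is $(3-\sqrt3)/2$. For monotone regression on normal predictors, both kernel tests have efficiency between 1 and 2 at every polynomial scale.

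*Keywords:* Conditional mean dependence; High dimension; Median heuristic; Relative efficiency; U-statistics

## 1. Introduction

Let a predictor $X$ and a response $Y$ take values in separable Hilbert spaces, and consider the null hypothesis

$$H_0:\ E(Y|X)=E(Y)\quad\text{almost surely}.\tag{1}$$

Shao and Zhang (2014) measured departures from (1) by the MDD, which is built from the distances $\|X-X'\|$. Lee et al. (2020) extended it to Hilbert spaces and calibrated it by a wild bootstrap. Lai et al. (2021) replaced the distance by a kernel and obtained the KCMD. With Gaussian and Laplace kernels and the median bandwidth, their tests were close to the MDD test in monotone models and much better in several nonlinear ones. Diz-Castro et al. (2026) report a similar pattern for dependent data. This raises a quantitative question. Over all regression functions, how many observations can the change of kernel save, and how many can it cost?

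Existing comparisons in high dimension evaluate the power at particular types of alternatives. Ramdas et al. (2015) found equal power for Gaussian kernel and distance tests against mean shifts. Han and Shen (2021) showed that the kernel does not affect the power of independence tests for jointly normal data. The closest work is Yan and Zhang (2023), on two-sample tests in independent component models. They expanded the kernel about the typical distance, derived power formulas for polynomial sample sizes, and related the power against moment differences to ratios of derivatives of the kernel. The factor 2 found below for second-order effects can be read from their formulas, and they noted that the Gaussian and Laplace kernels agree at that order. We use the same kind of expansion for normal predictors. We know of no earlier sharp comparison that covers all alternatives at once.

We obtain four such comparisons. First, the efficiency of the Laplace test relative to the MDD test never exceeds $e$. Second, for predictors of constant centered norm it is never below 1, which parallels the theorem of Chernoff and Savage (1958) for normal scores. The efficiency of the Gaussian kernel then ranges from 0 to 2. Third, for normal predictors, the possible efficiencies at each polynomial sample size form an interval given by a finite moment problem. Fourth, for monotone regression on normal predictors the kernel tests never lose at such sample sizes, and they can save up to half of the sample. The first two results need no relation between sample size and dimension.

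Section 2 represents the three measures on a common scale and expands the test statistics. Section 3 contains the efficiency bounds, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2. Kernel and distance measures of conditional mean dependence

### 2.1. Notations and formulation

We consider a sequence of laws of $(X,Y)$ with sample sizes $n\to\infty$, and suppress its index. The tests are invariant under translation and rescaling, so we assume $EX=0$, $E\|X\|^2=1$ and $EY=0$. Let $m(X)=E(Y|X)$, let $\Sigma$ be the covariance operator of $X$, and let $\|\cdot\|_r$ denote the $L^r$ norm. For an independent copy $(X',Y')$, put

$$W=\langle X,X'\rangle,\qquad U=\tfrac12(\|X\|^2-1),\qquad T=\tfrac12\|X-X'\|^2=1+U+U'-W,$$

$$\psi=\langle Y,Y'\rangle,\qquad w=\|W\|_2=\|\Sigma\|_{HS},\qquad v^2=2E(W^2\psi^2).$$

The KCMD with kernel $k$ is $\Delta(k)=E\{k(X,X')\psi\}$. Given an i.i.d. sample, the test statistic and its bootstrap version are

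$$S_n(k)=\frac1{n-3}\sum_{i\ne j}C_{ij}D_{ij},\qquad S_n^*(k)=\frac1{n-3}\sum_{i\ne j}\zeta_i\zeta_jC_{ij}D_{ij}.$$

Here $(C_{ij})$ and $(D_{ij})$ are obtained from $k(X_i,X_j)$ and $\langle Y_i,Y_j\rangle$ by the $\mathcal U$-centering

$$a_{ij}\mapsto a_{ij}-\frac{\sum_{l\ne i}a_{il}+\sum_{l\ne j}a_{lj}}{n-2}+\frac{\sum_{l\ne l'}a_{ll'}}{(n-1)(n-2)}.$$

The multipliers $\zeta_i$ are i.i.d. from a fixed law with mean 0, variance 1 and finite fourth moment. The test rejects when $S_n$ exceeds the conditional $(1-\alpha)$th quantile $Q^*$ of $S_n^*$.

We identify a function $f$ on $[0,\infty)$ with the kernel $f(T)$. Up to positive factors, which do not change the tests, the MDD, Laplace and Gaussian kernels are

$$f_M(t)=-2\sqrt t,\qquad f_{L,u}(t)=2u^{-1}e^{u(1-\sqrt t)},\qquad f_{G,u}(t)=u^{-1}e^{u(1-t)}.\tag{2}$$

Each has derivative $-1$ at $t=1$. The median heuristic takes $\hat u=1/\operatorname{med}_{i<j}\sqrt{T_{ij}}$ for the Laplace kernel and $\hat u=1/\operatorname{med}_{i<j}T_{ij}$ for the Gaussian kernel. We call the resulting tests $M$, $L$ and $G$. With $f_{M,u}=f_M$, write for $\kappa\in\{M,L,G\}$

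$$S_\kappa=S_n(f_{\kappa,\hat u}),\qquad \Delta_\kappa=\Delta(f_{\kappa,1}),\qquad \delta_\kappa=n\Delta_\kappa/v,$$

and let $Q_\kappa^*$ be the corresponding critical value. We impose two conditions.

**(C1)** $\|W\|_8=O(w)$, $\|U\|_8^2=o(w)$ and $\sup_{\|x\|=1}\|\langle X,x\rangle\|_4^2=o(w)$.

**(C2)** $E\|Y\|^8=O(1)$ and $w=O(v)$.

**Remark 1.** Condition (C1) says that the effective dimension grows. It holds for $p\to\infty$ i.i.d. coordinates with a fixed nondegenerate law having 16 moments. It also holds for Gaussian elements with $\|\Sigma\|_{op}=o(\|\Sigma\|_{HS})$. Condition (C2) allows heteroscedastic and functional responses and places no smoothness restriction on $m$. For scalar $Y$, its second part holds if $\operatorname{var}(Y|X)$ is bounded away from zero. Since $w^2\le\|\Sigma\|_{op}=o(w)$, the conditions give $v\asymp w\to0$ and $\|T-1\|_8^2=o(v)$.

### 2.2. Representation of the three measures

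Both $f_M$ and $f_{L,u}$ are mixtures of Gaussian kernels (Schoenberg, 1938):

$$f_M(t)=\int_0^\infty(e^{-st}-1)\frac{ds}{\sqrt\pi s^{3/2}},\qquad f_{L,u}(t)=\int_0^\infty e^{-st}e^{u-u^2/(4s)}\frac{ds}{\sqrt\pi s^{3/2}}.\tag{3}$$

For $j\ge1$, let $\gamma_j$ have the gamma law with shape $j-1/2$ and scale 1. Put $d_j=\prod_{i=1}^{j-1}(i-1/2)$ and

$$\lambda_j(R)=E\exp\{1-R^2/(4\gamma_j)\},\qquad \mu_j(R)=R^{2j-1}e^{1-R^2}/d_j.$$

The following proposition is exact in every dimension.

**Proposition 1.** *Suppose that $E\|Y\|^2<\infty$.*

(i) *$0\le\Delta_L\le e\Delta_M$.*

(ii) *If $X$ lies on a sphere of radius $R$, there are $b_j\ge0$ such that*

$$\Delta_M=\sum_{j\ge1}b_j,\qquad \Delta_L=\sum_{j\ge1}\lambda_j(R)b_j,\qquad \Delta_G=\sum_{j\ge1}\mu_j(R)b_j.$$

*The sequence $\lambda_j(R)$ increases from $\lambda_1(R)=e^{1-R}$ to the limit $e$.*

Part (ii) compares power series coefficients on the sphere. Chen and Xu (2021) used that device to compare the Laplace kernel with neural tangent kernels.

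### 2.3. Asymptotic properties of the tests

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. On the scale (2), the tests share their random fluctuation and their critical value.

**Theorem 1.** *Suppose that (C1) and (C2) hold. There are random variables $\xi_n\xrightarrow{d}N(0,1)$ such that, for both $\kappa=M$ and $\kappa=L$,*

$$S_\kappa/v=\delta_\kappa+\xi_n+o_p(1+\delta_M),\qquad Q_\kappa^*/v\xrightarrow{p}z_\alpha.\tag{4}$$

*The same holds for $\kappa=G$ under $H_0$, and under the assumptions of Theorem 3, 4 or 5.*

In particular, all three tests have asymptotic level $\alpha$.

## 3. Relative efficiency of the tests

Let $\beta_\kappa(x)$ be the rejection probability of test $\kappa$ with $\lceil x\rceil$ observations, and set $\beta_M(0)=\alpha$.

**Definition 1.** The *efficiency* of test $\kappa$ lies in $[\eta_1,\eta_2]$ if

$$\beta_M(\eta_1n)-o(1)\le\beta_\kappa(n)\le\beta_M(\eta_2n)+o(1),$$

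where the first inequality is dropped when $\eta_1=0$. A sequence of models *attains* efficiency $\eta$ if $\beta_M(n)$ has a limit in $(\alpha,1)$ and $\beta_\kappa(n)-\beta_M(\eta n)\to0$. Test $\kappa$ *dominates* test $\kappa'$ if, on the same sample,

$$\operatorname{pr}(\kappa'\text{ rejects and }\kappa\text{ does not})\to0.$$

The bounds below hold along every sequence satisfying the assumptions. They are therefore uniform over the responses that satisfy those assumptions with given constants.

### 3.1. General predictors

**Theorem 2.** *Suppose that (C1) and (C2) hold. Then*

$$\beta_L(n)\le\beta_M(en)+o(1).$$

*For every predictor satisfying (C1) whose support contains two distinct points at distance $o(1)$, there are scalar responses and sample sizes for which $L$ attains efficiency $e$.*

Thus no form of nonlinearity lets the Laplace test with the median bandwidth improve on the detection rate of the MDD test. It can improve only the constant.

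### 3.2. Predictors on a sphere

Binary predictors, indicator-coded categorical predictors and curves scaled to a common norm all lie on spheres. Under our normalization, a sphere with center $x_0$ has radius $R=(1+\|x_0\|^2)^{1/2}$. Hence $R=1$ means that the centered predictor has constant norm.

**Theorem 3.** *Suppose that (C1) and (C2) hold and that $X$ lies on a sphere of fixed radius $R$.*

(i) *The efficiency of $L$ lies in $[e^{1-R},e]$.*

(ii) *If $R=1$, then $L$ dominates both $M$ and $G$, and the efficiency of $G$ lies in $[0,2]$.*

(iii) *All these endpoints are attained by standardized i.i.d. Bernoulli$(\theta)$ coordinates, for which $R=\{4\theta(1-\theta)\}^{-1/2}$. When $\theta=1/2$, a regression function equal to the product of $j$ coordinate signs attains efficiency $\lambda_j(1)$ for $L$ and $\mu_j(1)$ for $G$.*

**Table 1.** Efficiencies for an interaction of $j$ balanced binary predictors.

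| Test | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j\to\infty$ |
|---|---|---|---|---|---|
| $L$ | 1 | 2 | 7/3 | 37/15 | $e$ |
| $G$ | 1 | 2 | 4/3 | 8/15 | 0 |

**Remark 2.** The Gaussian kernel beats the distance only for interactions of order two and three, and it loses at every higher order. When $R=1$, no rule for choosing between $G$ and $L$, including that in Section 3.3 of Lai et al. (2021), is asymptotically more powerful than always using $L$.

### 3.3. Normal predictors

Fluctuations of $\|X\|$ change the answer. We use the following condition, which implies (C1) and $w\asymp p^{-1/2}$.

**(C3)** $X\sim N(0,\Sigma)$ in $\mathbb R^p$, $p\to\infty$, and $\Sigma$ has bounded condition number.

Let $\pi_M$ be the law of $\gamma_1$, let $d\pi_L(s)=e^{1-1/(4s)}d\pi_M(s)$, and let $\pi_G$ be the unit mass at 1. By (2) and (3),

$$(-1)^jf_{\kappa,1}^{(j)}(1)=\int s^{j-1}d\pi_\kappa(s),\qquad j\ge1.\tag{5}$$

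For an integer $\ell\ge1$, let $\mathcal Q_\ell$ be the set of nonzero polynomials of degree at most $2\ell-1$ that are nonnegative on $[0,\infty)$. Define the compact interval

$$I_{\kappa,\ell}=\left\{\frac{\int q\,d\pi_\kappa}{\int q\,d\pi_M}:\ q\in\mathcal Q_\ell\right\}.$$

**Theorem 4.** *Suppose that (C2) and (C3) hold, and let $\kappa\in\{L,G\}$.*

(i) *If $n=o(p^{\ell+1/2})$, the efficiency of $\kappa$ lies in $I_{\kappa,\ell}$.*

(ii) *Every point of $I_{\kappa,\ell}$ is attained with $\Sigma=I_p/p$, a scalar response and $n\asymp p^{\ell-1/2}$.*

(iii) *The first intervals are*

$$I_{L,1}=I_{G,1}=[1,2],\qquad I_{L,2}=\left[\frac{3-\sqrt3}2,\frac52\right],\qquad I_{G,2}=\left[0,\frac73\right].$$

*As $\ell\to\infty$, $I_{L,\ell}$ increases to $(0,e)$ and $I_{G,\ell}$ increases to $[0,\infty)$.*

Neither kernel test can lose to the MDD test while $n=o(p^{3/2})$, and both can lose once $n\asymp p^{3/2}$.

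### 3.4. Monotone dependence

Call $m$ *monotone* if, in some orthonormal basis of the response space, each component of $m$ is nondecreasing or nonincreasing in each coordinate of $x$. The direction may depend on the component and the coordinate, but not on $x$. Put $\rho_1=\|E(X\otimes Y)\|_{HS}^2$ and $\rho_2=\|E(UY)\|^2$.

**Theorem 5.** *Suppose that (C2) and (C3) hold, $m$ is monotone, and $n\le p^K$ for some fixed $K$. Then*

$$\beta_M(n)=\Phi\{n(\rho_1+\rho_2/2)/v-z_\alpha\}+o(1),$$

$$\beta_\kappa(n)=\Phi\{n(\rho_1+\rho_2)/v-z_\alpha\}+o(1),\qquad\kappa=L,G.$$

*The tests $L$ and $G$ agree with probability tending to one, both dominate $M$, and their efficiency lies in $[1,2]$. Every value in $[1,2)$ is attained by a monotone $m$.*

**Remark 3.** Monotonicity prevents the higher Hermite coefficients of $m$ from being much larger than the linear ones. This principle comes from the work of Talagrand (1996) and Benjamini et al. (1999) on Boolean functions; see Keller et al. (2014) for Gaussian versions. Lemma A.5 proves the simple form needed here.

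## 4. Discussion

The results give sharp limits to the gain from replacing the distance by a kernel with the median bandwidth. They also separate the Laplace kernel from the Gaussian kernel, although the two agree on first- and second-order effects.

Table 3 of Lai et al. (2021) shows the values 1 and 2 at $p=40$ and $\alpha=0.05$. In their linear model with $n=50$, the powers of $G$, $L$ and $M$ are 0.689, 0.689 and 0.685. In their quadratic model, $G$ and $L$ have powers 0.180 and 0.178 with $n=50$, while $M$ has power 0.171 with $n=100$. The second comparison is only indicative, because that response has $p$ components of equal size and falls outside (C2).

The efficiency bounds do not cover a fixed predictor law, for which the three tests have different null limits. The same table shows the MDD test ahead in a monotone model with $p=5$, so Theorem 5 should not be applied in low dimension. Sharp bounds for a fixed law remain open.

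## Appendix A

The letter $C$ denotes constants that do not depend on the sequence index. Put $Z=(X,Y)$, $J=[1/2,2]$ and

$$\mathcal F_\kappa=\{f_{\kappa,u},\ \partial_uf_{\kappa,u}:\ u\in J\}.$$

For a symmetric kernel $k$, let

$$\varphi_k(x,x')=k(x,x')-Ek(x,X')-Ek(X,x')+Ek(X,X').$$

Let $\Gamma_k$ be the integral operator on $L^2(P_{XY})$ with kernel $\varphi_k\psi$, and let $\Lambda_k=\Gamma_k1$. Then $\Delta(k)=E\Lambda_k$. Under (C2),

$$|\Delta(k)|\le\|\Lambda_k\|_2\le\|\Gamma_k\|_{op}\le C\|k\|_4.$$

Write $k_1\preceq k_2$ if $k_2-k_1$ is conditionally positive semidefinite on the support of $X$. In that case $\varphi_{k_2}-\varphi_{k_1}$ and its product with $\psi$ are positive semidefinite, so $\Gamma_{k_1}\le\Gamma_{k_2}$.

**Proof of Proposition 1.** The kernels $e^{-sT}$ are positive semidefinite and $0<e^{1-1/(4s)}<e$. Thus (3) gives $0\preceq f_{L,1}\preceq ef_M$, which proves (i).

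On a sphere with center $x_0$, let $\omega=\langle X-x_0,X'-x_0\rangle/R^2$, so that $T=R^2(1-\omega)$. Each function in (2) satisfies

$$f(T)=f(R^2)+\sum_{j\ge1}\frac{R^{2j}|f^{(j)}(R^2)|}{j!}\,\omega^j.\tag{A.1}$$

The series converges uniformly on $[-1,1]$, because its coefficients are nonnegative and $f$ is continuous at zero. Each $\omega^j$ is positive semidefinite. Differentiation of (2) and (3) gives

$$|f_M^{(j)}(R^2)|=d_jR^{1-2j},\qquad \frac{f_{L,1}^{(j)}(R^2)}{f_M^{(j)}(R^2)}=\lambda_j(R),\qquad \frac{f_{G,u}^{(j)}(R^2)}{f_M^{(j)}(R^2)}=\frac{u^{j-1}R^{2j-1}e^{u(1-R^2)}}{d_j}.\tag{A.2}$$

Take $b_j=Rd_j\Delta(\omega^j)/j!$. The ratio of first derivatives is $\lambda_1(R)=e^{1-R}$. Since $\gamma_j$ increases stochastically to infinity, $\lambda_j(R)$ increases to $e$. □

We use Theorem 1 of Hall (1984) in the following form. Let $H$ be a symmetric kernel, depending on $n$, with $E\{H(Z,Z')|Z\}=0$. If $\|H\|_{op}=o(\|H\|_2)$ and $\|H\|_4^4=o(n\|H\|_2^4)$, then

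$$\frac{1}{\sqrt2\,n\|H\|_2}\sum_{i\ne j}H(Z_i,Z_j)\xrightarrow{d}N(0,1).$$

Hall's condition on the iterated kernel follows from $\operatorname{tr}H^4\le\|H\|_{op}^2\|H\|_2^2$.

**Lemma A.1.** *Under (C1) and (C2), $\|\Gamma_W\|_{op}+\|\Gamma_{f_M}\|_{op}=o(v)$. Moreover, (4) holds, with the same $\xi_n$, for every $\kappa$ such that*

$$\sup_{g\in\mathcal F_\kappa}n|\Delta(g)|=O\{v(1+\delta_M)\},\qquad \sup_{g\in\mathcal F_\kappa}n\|\Lambda_g\|_2^2=o\{v^2(1+\delta_M)\}.\tag{A.3}$$

**Proof.** Write $f_u=f_{\kappa,u}$. For each $\epsilon>0$, the expected proportion of pairs with $|T_{ij}-1|>\epsilon$ tends to zero. Hence $\hat u\xrightarrow{p}1$.

*Linearization.* Since $f_u'(1)=-1$ for all $u$,

$$|f_u(t)-f_u(1)+t-1|+|\partial_uf_u(t)-\partial_uf_u(1)|\le C(t-1)^2,\qquad t\ge0,\ u\in J.\tag{A.4}$$

Both double centering and $\mathcal U$-centering annihilate kernels of the form $a(x)+a(x')$, and $T-1+W$ has this form. Therefore, uniformly in $u\in J$,

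$$\|\varphi_{f_u}-W\|_4+\|\varphi_{\partial_uf_u}\|_4=o(v).\tag{A.5}$$

The kernel of $\Gamma_W$ is $\langle V,V'\rangle$ with $V=X\otimes Y$. By the Cauchy–Schwarz and Minkowski inequalities,

$$\|\Gamma_W\|_{op}=\sup_{\|B\|_{HS}=1}E\langle BX,Y\rangle^2\le\|Y\|_4^2\sup_{\|x\|=1}\|\langle X,x\rangle\|_4^2=o(v).$$

With (A.5), this proves the first assertion.

*The statistic.* By formulas (5) and (6) of Lai et al. (2021), $S_n(k)/n$ is the U-statistic whose kernel is the symmetrization of

$$\varphi_k(X_1,X_2)(\psi_{12}-\psi_{13}-\psi_{24}+\psi_{34}).$$

Its Hoeffding decomposition is

$$S_n(k)=n\Delta(k)+F_n(k)+N_n(k),\qquad F_n(k)=2\sum_i\{\Lambda_k(Z_i)-\Delta(k)\},$$

where $N_n$ collects the components of orders two to four. All terms are linear in $k$, and

$$\|F_n(k)\|_2^2\le4n\|\Lambda_k\|_2^2,\qquad \|N_n(k)\|_2\le C\|\varphi_k\|_4.$$

Substitute $f_u=f_1+\int_1^u\partial_sf_s\,ds$ and use (A.3) and (A.5). This gives

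$$\sup_{u\in J}|F_n(f_u)|=o_p\{v(1+\delta_M)\},\qquad \sup_{u\in J}|N_n(f_u)-N_n(W)|=o_p(v),$$

and $n|\Delta(f_{\hat u})-\Delta_\kappa|=o_p\{v(1+\delta_M)\}$. The expansion in (4) follows with $\xi_n=N_n(W)/v$.

*Normality.* The components of orders three and four contribute $O_p(v/\sqrt n)$ to $N_n(W)$. Put $B_0=EV$, so that $\|B_0\|^2=\Delta(W)=o(v)$. The only nonzero second-order projection of $W_{12}\psi_{13}$ is $\langle B_0,X_2\otimes Y_3\rangle$. Its second moment is at most $C\|\Sigma\|_{op}\|B_0\|^2=o(v^2)$. The term $W_{12}\psi_{24}$ is treated in the same way, and $W_{12}\psi_{34}$ has no second-order component. Thus

$$N_n(W)=\frac1{n-1}\sum_{i\ne j}H(Z_i,Z_j)+o_p(v),\qquad H=\langle V-B_0,V'-B_0\rangle.$$

The operator $H$ is the compression of $\Gamma_W$ to the functions of mean zero. It differs from $\Gamma_W$ by an operator of rank at most two and norm $o(v)$. Hence $\|H\|_{op}=o(v)$ and $2\|H\|_2^2\sim v^2$. Also $\|H\|_4\le C\|W\|_8\|\psi\|_8=O(v)$. Hall's theorem gives $\xi_n\xrightarrow{d}N(0,1)$.

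*The bootstrap.* For an array $a$, let $|a|_r=(n^{-2}\sum_{i\ne j}|a_{ij}|^r)^{1/r}$. By Jensen's inequality, $\mathcal U$-centering is bounded in $|\cdot|_4$ uniformly in $n$. The row means of $(W_{ij})$ and $(\psi_{ij})$ are averages of conditionally independent centered variables. Their $L^4$ norms are $O(v/\sqrt n)$ and $O(1/\sqrt n)$, respectively. Together with (A.4), this gives

$$\sup_{u\in J}|(C_{ij}-W_{ij})|_4=o_p(v),\qquad |(D_{ij}-\psi_{ij})|_4=o_p(1).$$

By Hölder's inequality, $\sup_{u\in J}|(C_{ij}D_{ij}-W_{ij}\psi_{ij})|_2=o_p(v)$. Therefore $S_n^*(f_{\hat u})$ differs from

$$S^\circ(\zeta)=\frac1{n-3}\sum_{i\ne j}\zeta_i\zeta_jW_{ij}\psi_{ij}$$

by a variable with conditional second moment $o_p(v^2)$.

Following Hoeffding (1952), take an independent copy $\zeta'$ of the multipliers. For $(a,b)\ne(0,0)$, the kernel $(a\zeta_i\zeta_j+b\zeta_i'\zeta_j')W_{ij}\psi_{ij}$ is degenerate. It has operator norm $o(v)$, second moment $(a^2+b^2)v^2/2$ and fourth moment $O(v^4)$. Hall's theorem yields $(S^\circ(\zeta),S^\circ(\zeta'))/v\xrightarrow{d}N(0,I_2)$. The conditional distribution function of $S^\circ(\zeta)/v$ at $x$ therefore has mean tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$. It converges in probability to $\Phi(x)$, and so $Q_\kappa^*/v\xrightarrow{p}z_\alpha$. □

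The next lemma bounds the first Hoeffding component by the signal itself. This is what removes any restriction on $n$ from Theorems 2 and 3.

**Lemma A.2.** *If $\pm k\preceq k_0$, then $|\Delta(k)|\le\Delta(k_0)$ and $\|\Lambda_k\|_2^2\le\|\Gamma_{k_0}\|_{op}\Delta(k_0)$. In particular, under (C1) and (C2), (A.3) holds if $\pm g\preceq Cf_M$ for all $g\in\mathcal F_\kappa$.*

**Proof.** We have $\pm\Gamma_k\le\Gamma_{k_0}$, which gives the first bound. For $\|h\|_2=1$ and $t>0$, polarization at $th\pm t^{-1}$ gives

$$2\langle h,\Gamma_k1\rangle\le t^2\|\Gamma_{k_0}\|_{op}+t^{-2}\Delta(k_0).$$

Optimize over $t$ and $h$. The last assertion follows from $\|\Gamma_{f_M}\|_{op}=o(v)$. □

**Proof of Theorem 1.** Lemma A.2 applies directly to $M$. The weight $e^{u-u^2/(4s)}$ in (3) and its derivative in $u$ are bounded on $J\times(0,\infty)$, so it also applies to $L$. Under $H_0$, $\Lambda_g=0$ for every $g$, and (A.3) holds for $G$.

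On a sphere of fixed radius, the last ratio in (A.2) and its derivative in $u$ are bounded over $j\ge1$ and $u\in J$, because $d_j$ grows faster than every exponential. By (A.1), Lemma A.2 then applies to $G$. The settings of Theorems 4 and 5 are covered by Lemma A.4 below. □

**Lemma A.3.** *Assume (C1) and (C2), and let (4) hold for $\kappa$ and $\kappa'$.*

(a) *If $\eta_1\delta_M-o(1+\delta_M)\le\delta_\kappa\le\eta_2\delta_M+o(1+\delta_M)$ with $\eta_2>0$, the efficiency of $\kappa$ lies in $[\eta_1,\eta_2]$.*

(b) *If $\delta_\kappa\ge\max(\delta_{\kappa'},\delta_M)-o(1+\delta_M)$, then $\kappa$ dominates $\kappa'$.*

(c) *If $\delta_M$ has a limit in $(0,\infty)$ and $\Delta_\kappa/\Delta_M\to\eta$, then $\kappa$ attains efficiency $\eta$.*

**Proof.** Conditions (C1) and (C2) do not involve $n$. Hence (4) for $M$ gives $\beta_M(\eta n)=\Phi(\eta\delta_M-z_\alpha)+o(1)$ for each $\eta>0$. It suffices to consider subsequences on which $\delta_M$ is bounded or tends to infinity.

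If $\delta_M$ is bounded, then $\beta_\kappa(n)=\Phi(\delta_\kappa-z_\alpha)+o(1)$, which gives (a) and (c). The event in (b) forces $|\xi_n+\delta_\kappa-z_\alpha|\le o_p(1)$, and so has vanishing probability.

If $\delta_M\to\infty$, then $\beta_M(\eta_2n)\to1$. Also $\beta_\kappa(n)\to1$ in (b), and in (a) when $\eta_1>0$. □

In all the examples below, $Y=m(X)+\varepsilon$ with independent standard normal $\varepsilon$ and $Em^8=O(1)$, so (C2) holds. Unless stated otherwise we take $n=\lceil v/\Delta_M\rceil$. Since $\Delta_M\le\|\Gamma_{f_M}\|_{op}=o(v)$, we then have $n\to\infty$ and $\delta_M\to1$.

**Proof of Theorem 2.** The inequality follows from Proposition 1(i) and Lemma A.3(a).

For sharpness, take distinct support points $x_1,x_2$ with $t_0=\|x_1-x_2\|^2/2\to0$. Let $B_1,B_2$ be balls of radius $\epsilon$ about them, and put

$$m=c\{\mathbf 1_{B_1}/P_X(B_1)-\mathbf 1_{B_2}/P_X(B_2)\},$$

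with $c>0$ chosen so that $|m|\le1$. For a fixed law of $X$, $\Delta(f)/c^2\to2\{f(0)-f(t_0)\}$ as $\epsilon\to0$. If $\epsilon$ decreases fast enough along the sequence, then

$$\frac{\Delta_L}{\Delta_M}=\frac{e(1-e^{-\sqrt{t_0}})}{\sqrt{t_0}}+o(1)\to e,\qquad \frac{\Delta_G}{\Delta_M}=\frac{e(1-e^{-t_0})}{2\sqrt{t_0}}+o(1)\to0.\tag{A.6}$$

Apply Lemma A.3(c). □

**Proof of Theorem 3.** Part (i) follows from Proposition 1(ii) and Lemma A.3(a). Differentiating (2) gives the entries of Table 1. We have $\mu_j(1)=1/d_j\le2$ for all $j$, $\lambda_1(1)=\mu_1(1)=1$, and $\lambda_j(1)\ge2$ for $j\ge2$. For $R=1$ it follows that $\Delta_G\le2\Delta_M$ and $\Delta_L\ge\max(\Delta_M,\Delta_G)$. Lemma A.3 gives (ii).

For (iii), let $\epsilon_1,\dots,\epsilon_p$ be the Bernoulli coordinates coded as $\pm1$. The support of $X$ is a cube inscribed in a sphere of the stated radius, and $\omega=p^{-1}\sum_l\epsilon_l\epsilon_l'$. Adjacent vertices are at distance $o(1)$, so (A.6) gives the endpoints $e$ for $L$ and 0 for $G$.

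Next fix $j$ and put

$$m(x)=c\,\epsilon_1\cdots\epsilon_j\,2^{-p}/P_X(\{x\}),$$

with $c>0$ chosen so that $\max|m|=1$. For $\theta=1/2$, this is the product of $j$ signs. Let $\chi_1,\dots,\chi_p$ be independent fair signs and $F(y)=f\{R^2(1-y)\}$. Then

$$\Delta(f)=c^2E\Big\{\chi_1\cdots\chi_jF\Big(p^{-1}\sum_l\chi_l\Big)\Big\}.$$

Condition on $y_0=p^{-1}\sum_{l>j}\chi_l$. On $\{|y_0|\le1/2\}$, the mean value theorem for differences shows that the conditional expectation is $p^{-j}F^{(j)}(y)$ for some $y$ with $|y-y_0|\le j/p$. The complementary event has exponentially small probability, and $F$ is bounded on $[-1,1]$. Since $y_0\xrightarrow{p}0$,

$$\Delta(f)=c^2p^{-j}\{F^{(j)}(0)+o(1)\}.$$

By (A.2), $\Delta_L/\Delta_M\to\lambda_j(R)$ and $\Delta_G/\Delta_M\to\mu_j(R)$. The choices $j=1$ and $j=2$ give the remaining endpoints. □

Under (C3), let $\|h\|_{(d)}$ be the $L^2$ norm of the projection of $h$ onto the polynomials of degree at most $d$. We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): every such polynomial $P$ satisfies $\|P\|_s\le C_{d,s}\|P\|_2$ for $2\le s<\infty$. In particular, $\|U\|_s+\|W\|_s=O(p^{-1/2})$.

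Suppose that $n\le p^K$ for an integer $K\ge\ell$, and put $r=2K+1$. Define

$$t_{a,c}=E\{U^aX^{\otimes c}\otimes m(X)\},\qquad A_j^2=\sum_{a+c\le j}\|t_{a,c}\|^2,$$

$$q_m(s)=\sum_{c=0}^{\ell}\frac{s^{c-1}}{c!}\Big\|\sum_{a=0}^{\ell-c}\frac{(-s)^a}{a!}t_{a,c}\Big\|^2,$$

with Hilbert–Schmidt norms on tensors. Since $t_{0,0}=0$, we have $q_m\in\mathcal Q_\ell\cup\{0\}$.

**Lemma A.4.** *Assume (C2), (C3), $n\le p^K$ and*

$$p^{-\ell-1}\|m\|_{(2r)}^2=o(A_\ell^2+v/n).\tag{A.7}$$

*Then, for each $\kappa\in\{M,L,G\}$, (4) holds and*

$$\Delta_\kappa=\int q_m\,d\pi_\kappa+o(\Delta_M+v/n).\tag{A.8}$$

**Proof.** For $g\in\mathcal F_\kappa$, let $\tilde g$ be its Taylor polynomial of degree $r$ at 1. Uniformly in $g$, we have $|g(t)-\tilde g(t)|\le C|t-1|^{r+1}$ for all $t\ge0$. This follows from Taylor's theorem on $[1/2,3/2]$ and from $|g(t)|\le C(1+t)$ elsewhere. Thus

$$\|g(T)-\tilde g(T)\|_4=O(p^{-K-1})=o(v/n).\tag{A.9}$$

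Expanding the powers of $U+U'-W$ gives

$$\Delta(g)=\sum_{a+b+c\le r}\frac{(-1)^cg^{(a+b+c)}(1)}{a!\,b!\,c!}\langle t_{a,c},t_{b,c}\rangle+o(v/n).\tag{A.10}$$

Let $H_c(X)$ be the projection of $X^{\otimes c}$ onto the $c$th Wiener chaos. For a unit tensor $B$,

$$E\langle B,H_c(X)\rangle^2\le c!\,\|\Sigma\|_{op}^c.$$

When $a+c\le r$, the polynomial $U^a\langle B,H_c(X)\rangle$ therefore has degree at most $2r$ and $L^2$ norm $O(p^{-(a+c)/2})$. By Wick's formula, $X^{\otimes c}-H_c(X)$ is a fixed linear combination of the symmetrized tensors $\Sigma^{\otimes i}\otimes X^{\otimes(c-2i)}$ with $i\ge1$. Also $\|\Sigma\|_{HS}=O(p^{-1/2})$. Applying these facts to each component of $m$ yields

$$\|t_{a,c}\|\le Cp^{-(a+c)/2}\|m\|_{(2r)}+Cp^{-1/2}A_r.$$

Summing the squares over $\ell<a+c\le r$ and using (A.7), we obtain

$$A_r^2-A_\ell^2=o(A_\ell^2+v/n).$$

Take $g=f_{\kappa,1}$ in (A.10). By (5), the terms with $a+c\le\ell$ and $b+c\le\ell$ sum to $\int q_m\,d\pi_\kappa$. The other terms are

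$$O\{A_r(A_r^2-A_\ell^2)^{1/2}\}=o(A_\ell^2+v/n).$$

The moment matrices of $\pi_M$ are positive definite, so $\int q_m\,d\pi_M\asymp A_\ell^2$. It follows that $A_r^2+v/n\asymp\Delta_M+v/n$, which proves (A.8).

Finally, let $k_0=\sum_{1\le a+c\le r}(UU')^aW^c$. The kernels $(U^a\pm U^b)(U'^a\pm U'^b)W^c$, with matching signs, are positive semidefinite. Hence $\pm\tilde g\preceq Ck_0$. We have $\Delta(k_0)=A_r^2$ and $\|k_0-W\|_4=O(1/p)$, so $\|\Gamma_{k_0}\|_{op}=o(v)$. Lemma A.2 and (A.9) give (A.3), and Lemma A.1 gives (4). □

**Proof of Theorem 4.** (i) Take $K=\ell+1$. Since $\|m\|_2=O(1)$ and $p^{-\ell-1}=o(v/n)$, condition (A.7) holds. Apply (A.8) and Lemma A.3(a).

(ii) By the Markov–Lukács theorem (Karlin and Studden, 1966), the elements of $\mathcal Q_\ell$ are exactly the nonzero polynomials

$$q(s)=sP_0(s)^2+P_1(s)^2,\qquad \deg P_0,\ \deg P_1\le\ell-1.\tag{A.11}$$

Fix such a $q$, and define $\theta_{a,i}$ by

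$$\sum_a\theta_{a,0}(-s)^a/a!=sP_0(s),\qquad \sum_a\theta_{a,1}(-s)^a/a!=P_1(s).$$

For $i=0,1$, the matrix with entries $E\{(\sqrt pU)^{a+b}\|X\|^i\}$, $0\le a,b\le\ell-i$, converges to a moment matrix of $N(0,1/2)$, which is invertible. Hence there are polynomials $g_i$ of degree at most $\ell-i$, with bounded coefficients, such that

$$E\{U^a\|X\|^ig_i(\sqrt pU)\}=p^{-(\ell-i)/2}\theta_{a,i},\qquad 0\le a\le\ell-i.$$

For larger fixed $a$, the left side is $O(p^{-a/2})$. Since $\|X\|^2=1+2U$, it follows that

$$E\{U^a\|X\|^cg_i(\sqrt pU)\}=O(p^{-(\ell-i)/2})\quad\text{whenever }c\equiv i\pmod 2.\tag{A.12}$$

The direction $\vartheta=X/\|X\|$ is uniform on the unit sphere and independent of $U$. Set

$$m=g_0(\sqrt pU)+\sqrt p\,\vartheta_1g_1(\sqrt pU).$$

Then $Em=0$ and $Em^8=O(1)$. With $e_1$ the first basis vector,

$$t_{a,0}=p^{-\ell/2}\theta_{a,0}\quad(a\le\ell),\qquad t_{a,1}=p^{-\ell/2}\theta_{a,1}e_1\quad(a\le\ell-1).$$

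For even $c\ge2$ only $g_0$ contributes to $t_{a,c}$, and $\|E\vartheta^{\otimes c}\|^2=E\langle\vartheta,\vartheta'\rangle^c\le1/p$. For odd $c\ge3$ only $g_1$ contributes, and

$$p\|E(\vartheta_1\vartheta^{\otimes c})\|^2=E\langle\vartheta,\vartheta'\rangle^{c+1}\le3/p^2.$$

By (A.12), $\|t_{a,c}\|=O(p^{-(\ell+1)/2})$ for $c\ge2$. Thus $p^\ell q_m\to q$ coefficientwise. Take $n=\lceil vp^\ell\rceil\asymp p^{\ell-1/2}$. Then (A.8) gives $\delta_\kappa\to\int q\,d\pi_\kappa$ for all three tests, and Lemma A.3(c) applies.

(iii) The moments of orders 0 to 3 are $(1,\frac12,\frac34,\frac{15}8)$ for $\pi_M$, $(1,1,\frac74,\frac{37}8)$ for $\pi_L$, and $(1,1,1,1)$ for $\pi_G$. For $\ell=1$, both ratios equal $(a+b)/(a+b/2)$ with $a,b\ge0$.

For $\ell=2$, (A.11) shows that the endpoints are the extreme generalized eigenvalues of two pairs of $2\times2$ moment matrices, one pair for $P_1^2$ and one for $sP_0^2$. For $L$, the characteristic equations are

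$$2\eta^2-6\eta+3=0,\qquad 6\eta^2-25\eta+25=0,$$

with roots $(3\pm\sqrt3)/2$ and $5/3,\ 5/2$. For $G$, the eigenvalues are $0,\ 3/2$ and $0,\ 7/3$.

The measure $\pi_M+\pi_G$ has an exponential moment, so polynomials are dense in its $L^2$ space. The density $d\pi_L/d\pi_M$ has range $(0,e)$. Taking $q=P^2$ with $P$ approximating indicators of intervals gives the limit for $L$. Approximating the indicator of $\{1\}$ gives the limit for $G$. □

**Lemma A.5.** *Under (C3), let $m$ be centered, square integrable and monotone. For fixed $d\ge1$ and $\theta\in(0,1)$,*

$$\|m\|_{(d)}\le C\|m\|_{(1)}^{1-\theta}\|m\|_2^\theta.$$

**Proof.** Let $m=\sum_{j\ge1}m_j$ be the chaos decomposition. By Mehler's formula,

$$\tilde m(x)=E\,m(x/2+\sqrt3X/2)=\sum_j2^{-j}m_j(x).$$

This function is smooth and monotone. Let $h$ run over the first partial derivatives of all its components. Each $h$ has constant sign, so $\|h\|_1=|Eh|$. Differentiation lowers the chaos order by one, and (C3) gives $E\|\nabla m_j\|^2\asymp pj\|m_j\|_2^2$. Therefore

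$$p\|m\|_{(d)}^2\le C\sum_h\|h\|_{(d)}^2,\qquad \sum_h\|h\|_1^2\le Cp\|m\|_{(1)}^2,\qquad \sum_h\|h\|_2^2\le Cp\|m\|_2^2.$$

Duality, hypercontractivity with exponent $2/\theta$ and interpolation give

$$\|h\|_{(d)}\le C\|h\|_{2/(2-\theta)}\le C\|h\|_1^{1-\theta}\|h\|_2^\theta.$$

Square this bound, sum over $h$ and apply Hölder's inequality. □

**Proof of Theorem 5.** We may take $K$ to be a positive integer. Use Lemma A.5 with $d=2r$ and $\theta=1/(2K+1)$. For $x\ge0$, we have $x^{1-\theta}\le p^{1/2}x+p^{-K}$, as is seen by comparing $x$ with $p^{-1/(2\theta)}$. Also $\|m\|_{(1)}^2\le Cp\|t_{0,1}\|^2$. Hence

$$p^{-2}\|m\|_{(2r)}^2\le C(p^{-1/2}A_1^2+p^{-K-2})=o(A_1^2+v/n).$$

This is (A.7) with $\ell=1$, for which $q_m(s)=\rho_1+\rho_2s$. By (A.8), up to errors $o(\Delta_M+v/n)$,

$$\Delta_M=\rho_1+\rho_2/2,\qquad \Delta_L=\Delta_G=\rho_1+\rho_2.$$

The power formulas follow from (4), and the comparisons follow from Lemma A.3.

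For attainment, let $\Sigma=I_p/p$. The function $m(x)=\sqrt p\,x_1$ has $\rho_2=0$ and attains efficiency 1. For fixed $\tau>0$, the increasing function

$$m(x)=p^{-1/2}\sum_{l=1}^p\{\exp(\tau\sqrt p\,x_l-\tau^2/2)-1\}$$

has $\rho_1=\tau^2/p$ and $\rho_2=\tau^4/(4p)$. In both cases take $n=\lceil vp\rceil$. The second function attains efficiency $(8+2\tau^2)/(8+\tau^2)$, which ranges over $(1,2)$. □
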